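# Shell Bounds That Are Tight at Every Histogram

Claude

*Autonomous unpublished manuscript*

## Abstract

A shell bound certifies a learned hypothesis using the histogram of training errors over the hypothesis set. We show that one may choose an error level after seeing the data, discard every hypothesis above it, and apply Occam's Razor to the rest, provided the Binomial tail is conditioned on the same level. The hypotheses may depend on each other arbitrarily. With $m$ examples, the only cost is replacing the confidence $\delta$ by $(\delta/2m)^c$ for an absolute constant $c$.

The new bound can be sharp where Langford's observable shell bound is no better than random guessing. It also has a matching lower bound: up to this change of confidence, no monotone bound computed from training errors is smaller, at any sample size and on any histogram.

## 1 Introduction

An Occam's Razor bound [2] pays for every hypothesis, however badly it fits the data. Shell bounds reduce the payment for hypotheses with large error. They originate with Haussler, Kearns, Seung and Tishby [7] and were made observable by Langford and McAllester [10]. Langford [9] tightened the observable bound and proved a lower bound. That lower bound matches a bound which uses the *true* error rates, so it leaves open how much can be certified from the training errors alone.

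We answer this question up to a polynomial change in the confidence. Let $K_h$ be the number of training errors of $h$, let $C_j$ count the hypotheses with at most $j$ errors, and let $\mathrm{Bin}$ be the Binomial distribution function. With probability $1-\delta$, the true error $e(h)$ of every hypothesis satisfies

$$C_j\,\frac{\mathrm{Bin}(K_h,e(h))}{\mathrm{Bin}(j,e(h))}\ \ge\ \left(\frac{\delta}{2m}\right)^{c}\qquad\text{for every } j\ge K_h. \tag{1}$$

The choice $j=m$ has the form of Occam's Razor. The bound of [9] pays in full for every hypothesis with up to about $m\,e(h)$ errors. In (1), a small count at any single level is enough.

The left side of (1) is known in multiple testing as the conditionalized Bonferroni statistic, due to Zhao, Small and Su [13] and to Ellis, Pecanka and Goeman [6]. Their guarantees require independence or other restrictions on the dependence among the tests. The contribution here is that the statistic is valid for every learning problem, and optimal, up to the change of confidence. In particular, the level $j$ is not shifted by the $\sqrt m$ fluctuations of the training errors, and the loss in the exponent is only $O(\ln(m/\delta))$.

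The remaining sections:

1. Prove the new bound, for arbitrary priors and infinite hypothesis sets.
2. Prove the matching lower bound, and show that a polynomial loss in (1) or its prior-weighted form is unavoidable.
3. Compare the result with earlier bounds.

## 2 The Conditional Shell Bound

The argument differs from that of [9] in three ways.

1. It counts only the hypotheses below an observed level.
2. It resamples the examples, which uses more than the Binomial law of each separate training error.
3. It steers the resampling, so that a given hypothesis lands just below a prescribed level.

The sample $S$ consists of $m\ge1$ independent draws from a distribution $D$ on $X\times\{0,1\}$, and $e(h)=\Pr_D(h(x)\ne y)$. For a sample $T$ of any size, $K_h(T)$ is the number of errors of $h$ on $T$. Fix a finite measure $\pi$ on the hypothesis set $H$ and put

$$C_j(T)=\pi\{h:K_h(T)\le j\}.$$

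For finite $H$ we use counting measure unless stated otherwise. We assume joint measurability in $h$ and the example, and omit the argument when it is $S$. Write

$$B_n(k,p)=\binom nk p^k(1-p)^{n-k},\qquad B=B_m,\qquad \mathrm{Bin}(k,p)=\sum_{i\le k}B(i,p).$$

The quantity to be bounded is

$$A_j=\int_{\{h:K_h\le j\}}\frac{\mathrm{Bin}(j,e(h))}{\mathrm{Bin}(K_h,e(h))}\,d\pi(h).$$

We bound it first by the expected histogram and then by the observed one.

### 2.1 Knowledge of the expected histogram

**Lemma 2.1** *(Full knowledge) With probability at least $1-\delta$, $A_j\le (m+1)^2\,\mathbb E[C_j]/\delta$ for all $j\in\{0,\dots,m\}$.*

**Proof** Since $B(k,p)\le\mathrm{Bin}(k,p)$, summing over the values of $K_h$ gives $\mathbb E A_j\le(m+1)\int\mathrm{Bin}(j,e(h))\,d\pi=(m+1)\mathbb E C_j$. Apply Markov's inequality for each $j$. $\square$

The observed count $C_j$ can be exponentially smaller than its mean. We therefore cannot obtain an observable bound just by estimating $\mathbb E C_j$.

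### 2.2 No knowledge of the expected histogram

Nevertheless, the expectation can be dropped.

**Theorem 2.2** *(Conditional Shell Bound) There is an absolute constant $c$ such that for all $m,D,H,\pi$ and $\delta\in(0,1]$, with $\Gamma=(2m/\delta)^c$,*

$$\Pr_{S\sim D^m}\big(\forall j\in\{0,\dots,m\}:\ A_j\le\Gamma\,C_j\big)\ge1-\delta .$$

For finite $H$, keeping one term of $A_j$ gives (1). There is also a PAC-Bayes [11] form. Let $\pi_j$ be $\pi$ conditioned on $\{K_h\le j\}$. On the same event, Jensen's inequality gives, for every $j$ with $C_j>0$ and every posterior $Q\ll\pi_j$,

$$\mathbb E_{h\sim Q}\ln\frac{\mathrm{Bin}(j,e(h))}{\mathrm{Bin}(K_h,e(h))}\le \mathrm{KL}(Q\,\|\,\pi_j)+\ln\Gamma .$$

The proof turns $S$ into a sample $S'$ on which a given $h$ makes nearly $j$ errors, without increasing $C_j$. It uses the following process.

To *refresh* $r$ examples is to delete $r$ uniformly chosen examples and append $r$ fresh draws from $D$. Fix $t\in\{0,\dots,m\}$. Put $t_i=\lfloor t/2^i\rfloor$ and $w_i=t_{i-1}-t_i$. Let $s$ be the first index with $t_s=0$, so that $2^s\le2m$. The *$t$-process* first deletes $t$ uniformly chosen examples from $S$. It then runs stages $i=1,\dots,s$:

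1. Append $w_i$ fresh examples, bringing the size to $m-t_i$.
2. A *controller*, who sees the history, picks $r\in\mathcal R_i=\{\lfloor lw_i/256\rfloor:l=0,\dots,256\}$.
3. Refresh $r$ examples.

The output $S'$ has size $m$. A function or set of samples is *symmetric* if it ignores the order of the examples.

**Lemma 2.3** *(Return) Let $f$ be a symmetric real function of samples of size $m$. Fix $t$ and $\alpha\in(0,1]$, and put $\Theta=\alpha^7(2m)^{-33}$. There is a set $\mathcal E$ with $D^m(\mathcal E)\le\alpha$ such that, for every $S\notin\mathcal E$ and every controller,*

$$\Pr\big(f(S')\le f(S)\mid S\big)\ge\Theta .$$

For a fixed reversible chain, the fact that the starting point is rarely a local outlier underlies the tests of Besag and Clifford [1] and of Chikina, Frieze and Pegden [5]. Our process need not be reversible, and one exceptional set must serve all controllers. Also, a polynomial loss at each of the $s$ stages would be too large. The next lemma offsets the loss at a stage by a gain in probability.

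**Lemma 2.4** *(One stage) Let $n'<n$, and let $\mathcal R\subseteq\{0,\dots,n-n'\}$ have at most 256 nonzero elements. Let $\phi\ge0$ be a symmetric function on samples of size $n$ with $\beta=\Pr(\phi>0)>0$. There exist $\mu\in(0,1]$, a symmetric set $G\subseteq\{\phi>0\}$, and a symmetric $\phi'\ge0$ on samples of size $n'$, such that:*

*(a) $\Pr(\phi'>0)\ge\beta/(4\sqrt\mu)$.*

*(b) If $\phi'(T')>0$ and $T$ extends $T'$ by $n-n'$ fresh examples, then each of the events $\{T\in G,\ \phi(T)\ge\phi'(T')\}$ and $\{T\in G,\ \phi(T)\le\phi'(T')\}$ has probability at least $\mu/8$.*

*(c) If $T\in G$ and $r\in\mathcal R$, then with probability at least $2^{-13}\mu^{3/2}$, refreshing $r$ examples of $T$ does not decrease $\phi$.*

**Proof** Let $T\sim D^n$, let $T'$ be its first $n'$ examples, and let $M=\Pr(\phi(T)>0\mid T')$. Since

$$\int_0^1\Pr(M\ge\mu)\,d\mu=\beta=\int_0^1\frac{\beta}{2\sqrt\mu}\,d\mu,$$

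some $\mu\in(0,1]$ has $\Pr(M\ge\mu)\ge\beta/(2\sqrt\mu)$.

Let $U_r(T)$ be the probability that redrawing the *last* $r$ examples does not decrease $\phi$. Given the first $n-r$ examples, the old and new values of $\phi$ are independent and identically distributed. Hence $\Pr(U_r<v\mid T')\le v$ for $r\in\mathcal R$, and $U_0=1$. The event

$$W=\{\phi(T)>0\text{ and }U_r(T)\ge\mu/512\text{ for all }r\in\mathcal R\}$$

therefore has $\Pr(W\mid T')\ge M-\mu/2$.

Let $q(T)$ be the fraction of reorderings of $T$ that lie in $W$, and put $G=\{q\ge\sqrt\mu/16\}$. Refreshing is a random reordering followed by redrawing the last $r$ examples, so (c) holds.

By exchangeability, and because $q$ vanishes where $\phi$ does,

$$\Pr(W\setminus G)=\mathbb E[q\,1_{G^c}]\le\beta\sqrt\mu/16 .$$

By Markov's inequality, $\Pr(W\setminus G\mid T')>\mu/4$ with probability at most $\beta/(4\sqrt\mu)$. On the rest of $\{M\ge\mu\}$ we have $\Pr(G\mid T')\ge\mu/4$.

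Wherever $\Pr(G\mid T')\ge\mu/4$, let $\phi'(T')$ be the smallest median of $\phi(T)$ given $T'$ and $T\in G$. This median is positive. Put $\phi'=0$ elsewhere. Then (a) and (b) hold. $\square$

**Proof** (of lemma 2.3) The case $t=0$ is trivial. Let $\mathcal E$ be the set of samples at which some controller violates the conclusion. It is symmetric. It is measurable by backward induction, since each stage offers finitely many choices. Suppose that $D^m(\mathcal E)>\alpha$.

Start from $\phi_s=\exp(-f)\,1_{\mathcal E}$. For $i=s,\dots,1$, apply lemma 2.4 to $\phi_i$ with $n=m-t_i$, $n'=m-t_{i-1}$ and $\mathcal R_i$, obtaining $\mu_i$, $G_i$ and $\phi_{i-1}$. Put $\Pi=\prod_i\mu_i$. By (a),

$$1\ge\Pr(\phi_0>0)\ge\alpha\,4^{-s}\,\Pi^{-1/2},\qquad\text{so}\qquad \Pi\ge\alpha^216^{-s}.$$

Let $T_0$ be the first $m-t$ examples of $S\sim D^m$. Using the second event of (b) along the prefixes of $S$,

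$$\Pr\big(0<\phi_s(S)\le\phi_0(T_0)\big)\ge\Pr(\phi_0>0)\,8^{-s}\,\Pi\ge\alpha^22^{-7s}.$$

By exchangeability, there is thus an $S\in\mathcal E$ for which the initial random deletion leaves a sample with $\phi_0\ge\phi_s(S)$ with probability at least $\alpha^22^{-7s}$.

Run the process from this $S$ with any controller. Suppose stage $i$ starts with $\phi_{i-1}\ge\phi_s(S)$. By the first event of (b), followed by (c), it ends with $\phi_i\ge\phi_s(S)$ with probability at least $2^{-16}\mu_i^{5/2}$. Therefore

$$\Pr\big(\phi_s(S')\ge\phi_s(S)\big)\ge\alpha^22^{-23s}\,\Pi^{5/2}\ge\alpha^72^{-33s}\ge\Theta .$$

This event implies $f(S')\le f(S)$, contradicting $S\in\mathcal E$. $\square$

Next we choose the controller. Put $\epsilon=1/400$, $\kappa=\epsilon^{-2}$ and $c_0=3\kappa^2$.

**Lemma 2.5** *(Steering) Let $e(h)=p\in(0,1)$, let $0\le k<j\le(m+1)p$ be integers, and let $L\ge\ln(m+1)$. There exist $t$ and a controller, which looks only at the error counts of $h$, with the following property. From any $S$ with $K_h(S)=k$, with probability at least $1-10m\exp(-L)$, the number $\gamma=j-K_h(S')$ is nonnegative and*

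$$\max\{B_{m+\gamma}(j,p),\ B_{m-\gamma}(j-\gamma,p)\}\ge\exp(-c_0L)\,B(j,p). \tag{2}$$

**Proof** Put $y=j/m$ and $V=\max\{y,1-p\}\ge1/m$. Let $\lambda>0$ be the least number for which $\Delta=V(e^\lambda-1)$ satisfies both $\Delta\ge p-y$ and $m\Delta\lambda\ge L$. Put $u=L/\lambda$. The value $\lambda=L$ satisfies both conditions, and one of them is tight at the least value. Hence

$$1\le u\le m\Delta,\qquad \Delta=p-y\ \text{ or }\ u=m\Delta,\qquad \Delta\le u .$$

We first steer to $0\le\gamma\le\kappa u$ and then deduce (2).

*Noise.* If the current sample has size $n$ and $h$ makes $a$ errors on it, define the *slack* as $g=j-a-p(m-n)$. It starts at $j-k$ and ends at $\gamma$. Appending does not change its mean. Deleting $r$ examples lowers its mean by $r(p-a/n)$.

Let $Z$ be Binomial or hypergeometric, with $r$ draws and success fraction at most $V$. For $\theta=\epsilon\lambda$,

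$$\ln\mathbb E\, e^{\pm\theta(Z-\mathbb EZ)}\le rV(e^\theta-1-\theta)\le rV\theta(e^\theta-1)\le\theta\epsilon r\Delta .$$

The hypergeometric case uses Hoeffding's theorem [8, Theorem 4]: a convex function of a sum drawn without replacement has no larger mean than with replacement. It follows that

$$\Pr\big(|Z-\mathbb EZ|>\epsilon r\Delta+u/\epsilon\big)\le2e^{-L}. \tag{3}$$

This applies to every append, by counting correct predictions, and to every deletion made while $a/n\le y$. We analyze the process as long as no step has deviated by more than the amount in (3).

*The initial deletion.* If $j-k\le\kappa u$, take $t=0$, which already gives $0\le\gamma\le\kappa u$. Otherwise put $\sigma(t)=\max\{t\Delta,\kappa u\}$ and take the largest $t\le m$ with

$$j-k-t(p-k/m)\ge\sigma(t)/8 .$$

The inequality holds at $0$. It fails at $m$, where the left side is below $1$. Since it fails at $t+1$, the left side at $t$ is at most $\sigma(t)/8+2u$. The noise of this deletion is at most $2\epsilon\sigma(t)$. With $\sigma_i=\sigma(t)/2^i$, we obtain the case $i=0$ of

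$$|g-\sigma_i/8|\le\sigma_i/32 . \tag{4}$$

*The stages.* Let $I$ be the largest index with $\sigma_I\ge\kappa u$. We maintain (4) after each stage $1\le i\le I$. If there is such a stage, then $\sigma(t)=t\Delta>u$. This forces $\Delta=p-y$, and also $t/2^I\ge1$, so $I<s$.

Write $\sigma=\sigma_i$. As $|w_i-t/2^i|\le1$ and $\Delta\le\epsilon^2\sigma$, we have $\sigma/2\le w_i\Delta\le2\sigma$. Each step of the stage therefore has noise at most $3\epsilon\sigma\le\sigma/128$. By (4) for $i-1$, the first append leaves $g\in[\sigma/8,3\sigma/8]$.

Refreshing $r$ examples now lowers the mean slack by $r\rho$, where

$$\rho=p-a/n=(m\Delta+g)/n\in[\Delta,3\Delta].$$

Here we used $n\ge m/2$ and $0\le g\le m\Delta/2$. In particular $a/n\le y$, so (3) applies. The values $r\rho$, for $r\in\mathcal R_i$, run from $0$ to at least $\sigma/2$, with gaps of at most $3\Delta(w_i/256+1)\le\sigma/32$. The controller picks an $r$ that brings the mean slack within $\sigma/64$ of $\sigma/8$. The deletion and the append add at most $\sigma/64$ together, which proves (4).

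After stage $I$ the controller picks $r=0$. We treat the remaining $t_I$ fresh examples as one step, with noise at most $2\epsilon\sigma_I$. Thus $0\le\gamma\le\sigma_I/4\le\kappa u$. We used (3) at most $3I+2\le5m$ times, which gives the stated probability.

*Proof of (2).* Note that $\gamma\lambda\le\kappa L$ and $\gamma\le\kappa m\Delta$. If $V=1-p$, then

$$\frac{B(j,p)}{B_{m+\gamma}(j,p)}=\prod_{l=1}^{\gamma}\frac{m+l-j}{(m+l)(1-p)}\le\Big(1+\frac{p-y+\gamma/m}{V}\Big)^{\gamma}\le\big(1+(1+\kappa)(e^\lambda-1)\big)^\gamma\le e^{(1+\kappa)\lambda\gamma}.$$

If $V=y$, then

$$\frac{B(j,p)}{B_{m-\gamma}(j-\gamma,p)}=\prod_{l=0}^{\gamma-1}\frac{(m-l)p}{j-l}\le\Big(\frac py\Big)^{\gamma}\prod_{l=0}^{\gamma-1}\Big(1-\frac lj\Big)^{-1}\le e^{\lambda\gamma+\gamma^2/j}.$$

The last step uses $-\int_0^v\ln(1-z)\,dz\le v^2$ for $v=\gamma/j\le1$. In this case $\gamma/j\le\min\{1,\kappa(e^\lambda-1)\}\le2\kappa\lambda$. In both cases the ratio is at most $e^{3\kappa^2L}$. $\square$

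The last lemma closes the remaining gap $\gamma$ by changing the sample size. With the conventions $1/0=\infty$ and $0\cdot\infty=0$, define

$$\psi_h(n,i)=\mathbb E_{T\sim D^n}\big[1\{K_h(T)=i\}/C_i(T)\big].$$

Exchanging the two integrals shows that $\int\psi_h(n,i)\,d\pi(h)\le1$.

**Lemma 2.6** *(Resizing) Let $e(h)=p\in(0,1)$, $0\le a\le j\le m$ and $\gamma=j-a$. Then*

$$\mathbb E\Big[\frac1{C_j}\ \Big|\ K_h=a\Big]\le\min\left\{\frac{\psi_h(m+\gamma,j)}{B_{m+\gamma}(j,p)},\ \frac{\psi_h(m-\gamma,a)}{B_{m-\gamma}(a,p)}\right\}.$$

**Proof** Let $D_1$ and $D_0$ be $D$ conditioned on $h$ being wrong and right, respectively. Given $K_h=a$, the sample consists, up to order, of $a$ independent draws from $D_1$ and $m-a$ from $D_0$.

Append $\gamma$ draws from $D_1$. Up to order, the result $T$ has the law $D^{m+\gamma}$ conditioned on $K_h(T)=j$. No hypothesis loses an error, so $C_j(T)\le C_j(S)$. This gives the first bound.

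Alternatively, remove $\gamma$ of the draws from $D_0$. Up to order, the result $T$ has the law $D^{m-\gamma}$ conditioned on $K_h(T)=a$. No hypothesis loses more than $\gamma$ errors, so $C_a(T)\le C_j(S)$. This gives the second bound. $\square$

**Proof** (of theorem 2.2) Apply lemma 2.3 with $\alpha=\delta/(2(m+1)^2)$ to every $f=C_j$ and every $t$. The union $\mathcal E$ of the exceptional sets has probability at most $\delta/2$. Put

$$L=\ln(20m/\Theta),\qquad \Psi_h=\sum_{n=0}^{2m}\sum_{i=0}^m\psi_h(n,i).$$

Fix $j$, and fix $h$ with $p=e(h)\in(0,1)$. Let $j'=\min\{j,\lfloor(m+1)p\rfloor\}$. Then $B(j',p)$ is the largest term of $\mathrm{Bin}(j,p)$, so

$$\mathrm{Bin}(j,p)\le(m+1)B(j',p). \tag{5}$$

Let $k<j'$. Draw $S$ conditioned on $K_h=k$, and run the controller of lemma 2.5 with target $j'$. Steering fails with probability at most $\Theta/2$. So from any $S\notin\mathcal E$, with probability at least $\Theta/2$, steering succeeds and also

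$$C_{j'}(S')\le C_j(S')\le C_j(S).$$

Now condition on all deletion choices and on which examples, original or fresh, $h$ gets wrong. This fixes the controller's choices. It leaves the examples independent, each with law $D_1$ or $D_0$. Hence, given $K_h(S')=a$, the sample $S'$ has up to order the law $D^m$ conditioned on $K_h=a$. Lemma 2.6 and (2), both at level $j'$, give

$$\frac\Theta2\,\mathbb E\Big[\frac{1_{\mathcal E^c}(S)}{C_j(S)}\ \Big|\ K_h(S)=k\Big]\le\mathbb E\Big[\frac{1\{\text{steering succeeds}\}}{C_{j'}(S')}\ \Big|\ K_h(S)=k\Big]\le\frac{e^{c_0L}\,\Psi_h}{B(j',p)} .$$

Multiply by $B(k,p)\,\mathrm{Bin}(j,p)/\mathrm{Bin}(k,p)$ and use (5):

$$\mathbb E\left[\frac{1_{\mathcal E^c}\,1\{K_h=k\}}{C_j}\cdot\frac{\mathrm{Bin}(j,p)}{\mathrm{Bin}(k,p)}\right]\le\frac{2(m+1)e^{c_0L}}{\Theta}\,\Psi_h .$$

If $j'\le K_h\le j$, the integrand of $A_j$ is at most $m+1$ by (5). If $p\in\{0,1\}$, it is almost surely $1$ on $\{K_h\le j\}$. Summing over $k$ and integrating over $h$,

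$$\mathbb E\big[1_{\mathcal E^c}A_j/C_j\big]\le\Lambda:=(m+1)+2m(m+1)^2(2m+1)\,e^{c_0L}/\Theta .$$

By Markov's inequality and a union bound over $j$, with probability at least $1-\delta$ we have $A_j\le2(m+1)\Lambda C_j/\delta$ for all $j$. The factor $2(m+1)\Lambda/\delta$ is at most a fixed power of $2m/\delta$. $\square$

The constant $c$ from this proof exceeds $10^{12}$, which is far too large for numerical use. Lemma 2.6 alone gives a bound with a weaker exponent and small constants.

**Corollary 2.7** *For finite $H$, with probability at least $1-\delta$, for all $h$ and all integers $1\le\gamma\le m-K_h$,*

$$e(h)\le\frac{K_h+\gamma}{m+\gamma}\left(\frac{m^2\,C_{K_h+\gamma}}{\delta}\right)^{1/\gamma}.$$

**Proof** Only hypotheses with $0<e(h)<1$ matter. Fix $k<j\le m$ and put $\gamma=j-k$. By the first bound of lemma 2.6,

$$\mathbb E\sum_{h:K_h=k}\frac{B_{m+\gamma}(j,e(h))}{B(k,e(h))\,C_j}\le1 .$$

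The ratio of Binomial terms equals $e(h)^\gamma\prod_{l=1}^\gamma\frac{m+l}{k+l}$, which is at least $\big(e(h)\frac{m+\gamma}{k+\gamma}\big)^\gamma$. Apply Markov's inequality to each of the at most $m^2$ pairs $(k,j)$. $\square$

## 3 Lower Bounds

Could some other function of the training errors do better? For $h$ in a finite set $H$, let $R^h_j$ count the *other* hypotheses with at most $j$ errors. A *rule* $U(k,R)$ takes an error count and a sequence $R=(R_0,\dots,R_m)$ of such counts. It is *$\delta$-valid* if, for every $D$ and every finite $H$,

$$\Pr\big(\forall h:\ e(h)\le U(K_h,R^h)\big)\ge1-\delta .$$

It is *monotone* if it is nondecreasing in $k$ and in each $R_j$, so that extra errors or extra competition never improve the certificate. Some such condition is needed, since a valid rule may output $0$ on a histogram that is improbable under every problem. For $\eta\in(0,1]$ define the monotone rule

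$$\bar e_\eta(k,R)=\sup\big\{p\in[0,1):\ (1+R_j)\,\mathrm{Bin}(k,p)\ge\eta\,\mathrm{Bin}(j,p)\ \text{ for all }j\ge k\big\}.$$

**Theorem 3.1** *(Observable Lower Bound) Let $\delta\le1/4$. Every $\delta$-valid monotone rule satisfies $U(k,R)\ge\bar e_{4\delta}(k,R)$ for all $k$ and $R$.*

By (1), the rule $\bar e_{1/\Gamma}$ is $\delta$-valid. The upper and lower bounds are thus the same observable formula, evaluated at $(\delta/2m)^c$ and at $4\delta$. The proof uses the independent hypotheses of Langford's lower bound [9].

**Proof** Let $p\in(0,1)$ satisfy the condition defining $\bar e_{4\delta}(k,R)$, and write $F_j=\mathrm{Bin}(j,p)$. Take $N=\lfloor2\delta/F_k\rfloor+1$ hypotheses that err independently at rate $p$. For example, let the label be $0$, let the features be independent coins of bias $p$, and let each hypothesis output one feature.

Fix $h$. Given $R^h_j,\dots,R^h_m$, the count $R^h_{j-1}$ is Binomial with parameters $R^h_j$ and $F_{j-1}/F_j$. So $R^h_j/F_j$ is a martingale as $j$ decreases. It is independent of $K_h$ and has mean $N-1\le2\delta/F_k$. By Doob's maximal inequality, the event

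$$W_h=\{K_h\le k\ \text{ and }\ R^h_j<4\delta F_j/F_k\text{ for all }j\}$$

has probability at least $F_k/2$.

On $W_h$ we have $R^h_j=0$ for $j\le k$. These events are therefore disjoint, and their union has probability at least $NF_k/2>\delta$. For $j\ge k$, the choice of $p$ gives $R^h_j<1+R_j$ on $W_h$. Thus $R^h\le R$ there. By validity, some sample in some $W_h$ satisfies $p\le U(K_h,R^h)\le U(k,R)$. $\square$

The form of the loss in theorem 2.2 is also necessary.

**Proposition 3.2** *If theorem 2.2 holds with $\Gamma=O(m^a\delta^{-b})$, then $a\ge1/3$ and $b\ge3/2$.*

**Proof** For $a$, take $J=\lfloor m^{1/3}\rfloor$ independent hypotheses $h_i$, with errors $p_i=1/4+i/(4J)$ and weights $\pi(h_i)=2^i$. Put $j_i=\lceil mp_i\rceil$, so that $\mathrm{Bin}(j_i,p_i)\ge1/2$. By Hoeffding's inequality, with probability $1-o(1)$, $C_{j_i}\le2^{i+1}$ for all $i$. The Binomial terms are $O(m^{-1/2})$, so for large $m$ each event $\mathrm{Bin}(K_{h_i},p_i)\le2/J$ has probability at least $1/J$. With probability at least $1-1/e-o(1)$, some $i$ therefore has $A_{j_i}\ge(J/8)C_{j_i}$. Take $\delta=1/2$.

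For $b$, fix $j\ge1$, let $m$ grow, and choose a prime $q\in[m^2,2m^2]$. Features $(v,w)$ are uniform on $\mathbb F_q^2$ and the label is $0$. Each polynomial $f$ of degree below $m-j$ gives a hypothesis that outputs $0$ exactly when $w=f(v)$. Its true error is $1-1/q$.

With probability at least $q^{-j}/2$, the sampled values of $v$ are distinct and some polynomial fits the whole sample. Every other polynomial then makes more than $j$ errors. So $C_j=1$, while $A_j\ge\binom mj(q-1)^j=\Omega(m^{3j})$. Taking $\delta=q^{-j}/4$ gives $a+2jb\ge3j$, and $j$ was arbitrary. $\square$

## 4 Discussion

We first check that nothing but confidence is lost relative to [9]. Put $\alpha=\delta/(4m)$ and $\ell_i=\min\{p:1-\mathrm{Bin}(i,p)\ge\alpha\}$, with $\ell_m=1$. For $K_h=k$, the observable shell bound of [9] is the least $p\ge k/m$ with

$$\sum_{h'\in H}B\big(k,\max\{p,\ell_{K_{h'}}\}\big)\le\alpha . \tag{6}$$

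Suppose this $p$ is at most $1/2$. Then $\ell_k\le p$, since otherwise the term for $h$ alone is at least $(1-\alpha)/(k+1)>\alpha$. Let $j\ge k$ be the largest index with $\ell_j\le p$. By (6), $C_j\,\mathrm{Bin}(k,p)\le(k+1)\alpha\le\delta/4$. Also $(m+1)\mathrm{Bin}(j,p)\ge\mathrm{Bin}(j+1,p)>3/4$. Therefore

$$C_j\,\mathrm{Bin}(k,p)/\mathrm{Bin}(j,p)<m\delta .$$

The left side is nonincreasing in $p$, because the Binomial family has monotone likelihood ratio. So on every sample, our bound at confidence $\delta$ is at most the bound of [9] at confidence $1/(m\Gamma)$, whenever the latter is at most $1/2$. At equal confidence the older bound can be smaller. One can always report the smaller of the two, each computed at $\delta/2$.

### 4.1 An Example

The gain in the other direction can be a constant. Fix $\delta$ and $0<x<q<1/2$, and let $m$ grow. Put $k=\lfloor xm\rfloor$ and $j=k+\lceil\ln^2m\rceil$. Take two groups of independent hypotheses:

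1. $\lceil m/\mathrm{Bin}(k,q)\rceil$ hypotheses with true error $q$.
2. $\lfloor1/(m\,\mathrm{Bin}(j,1/2))\rfloor$ hypotheses with true error $1/2$.

With probability tending to one, some member of the first group makes at most $k$ errors, no member of the second makes at most $j$, and

$$C_j\le2m^2\,\mathrm{Bin}(j,q)/\mathrm{Bin}(k,q).$$

The empirical minimizer then has true error $q$. By a union bound, its training error tends to $x$.

For $p\ge q$, the tails at $k$ and $j$ are within a factor $m+1$ of their last terms. Any such $p$ allowed by (1) therefore satisfies

$$\left(\frac{p(1-q)}{q(1-p)}\right)^{j-k}\le2m^2(m+1)^2\,\Gamma .$$

The new bound is thus at most $q+O(1/\ln m)$, which converges to the true error.

Now fix $p\in(x,1/2)$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. By Chebyshev's inequality, with probability tending to one the second group has $\exp\big(m[\mathrm{kl}(x\|\tfrac12)-\mathrm{kl}(p\|\tfrac12)]+o(m)\big)$ members with at most $pm$ errors. At any candidate bound up to $p$, each contributes at least $\exp(-m\,\mathrm{kl}(x\|p)-o(m))$ to (6). Since

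$$\mathrm{kl}(x\|\tfrac12)-\mathrm{kl}(p\|\tfrac12)-\mathrm{kl}(x\|p)=(p-x)\ln\frac{1-p}{p}>0,$$

the bound of [9] is at least $1/2-o(1)$.

The two groups are told apart within about $\ln^2m$ shells, far fewer than the $\sqrt m$ over which a training error fluctuates. This is where it matters that theorem 2.2 does not shift the level.

### 4.2 Asymptotics

For $K_h<j\le m\,e(h)$, the standard estimates of Binomial tails turn (1) into

$$\mathrm{kl}\Big(\frac{K_h}m\,\Big\|\,e(h)\Big)-\mathrm{kl}\Big(\frac jm\,\Big\|\,e(h)\Big)\le\frac{\ln C_j+O(\ln(2m/\delta))}{m}.$$

There is no term of order $m^{-1/2}$, however fast $H$ grows. By convexity, the left side is at least $4(e(h)-j/m)(j-K_h)/m$. Hence, for every $j>K_h$,

$$e(h)\le\frac jm+\frac{\ln C_j+O(\ln(2m/\delta))}{4(j-K_h)} .$$

To evaluate this, it suffices to list the best hypotheses and stop at any level. The rest of $H$, including its size, need not be known.

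### 4.3 Connection with Localization and Inference on Winners

Catoni's localized bounds [3] reweight the prior exponentially by the error, whereas theorem 2.2 permits a hard cutoff. Chatterjee, Dembo and Ding [4] found the exponential size of the level sets of extremal Gaussian fields by mixing a field with an independent copy. Partial resampling plays the same role here.

In inference on a selected winner, the union bound form of the zoom correction of Zrnic and Fithian [14] reduces to the Bonferroni bound when all empirical gaps are within four Bonferroni radii. That is the case in section 4.1. Shi and Barber [12] adapt to the number of plausible winners for Gaussian data, using gaps between the leading observations.

Any method that yields a monotone rule valid in our setting is subject to theorem 3.1. The lower bound does not cover methods that also examine *which* examples each hypothesis gets wrong. The best exponents in proposition 3.2 remain open.
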